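# Learning Model Predictive Control for Convex Iterative Tasks. A Short Proof of Steady-State Optimality under a Differentiability Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the optimality theorem for the Learning Model Predictive Controller (LMPC) of Rosolia and Borrelli. The problem is assumed strictly convex, and the iterations are assumed to converge to a trajectory satisfying their interiority condition. Every window of the limit no longer than the prediction horizon is then optimal for its endpoints. Windows of all lengths are optimal if, in addition, a fixed-endpoint cost is differentiable along the limit. A scalar example shows that the original statement, which omits this condition, is false. The proof uses neither multipliers nor a limiting controller.

## I. INTRODUCTION

A system that executes the same task many times can use earlier executions to improve later ones. The LMPC of Rosolia and Borrelli [1] does this without a reference signal: the stored states form its terminal set, and their realized costs form its terminal cost. The main theorem of [1], Theorem 3, concerns strictly convex problems whose iterations converge. It asserts that, under an interiority condition, every finite window of the limit is the cheapest path between its endpoints.

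The argument in [1] introduces a limiting controller and lengthens optimal windows by averaging a family of perturbed trajectories. In [2], Rosolia, Lian, Maddalena, Ferrari-Trecate and Jones treat quadratic costs and polyhedral constraints. They assume convergence in finitely many iterations and a linear independence constraint qualification (LICQ), and they match the Karush–Kuhn–Tucker multipliers of overlapping windows. In [3], Long, Xie and Liu obtain optimality on windows of the horizon length for a related scheme. In [4], Li, Johansson, Mårtensson and Bertsekas derive feasibility and cost improvement from the theory of rollout.

Our objective is a shorter proof of the optimality theorem. That theorem cannot be proved exactly as printed, because it is false. We make three contributions.

1. Under the hypotheses of [1] alone, we prove its conclusion for windows no longer than the horizon $N$. The proof takes a limit in one inequality between consecutive iterations.
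2. We prove the conclusion for all windows under a differentiability condition (D). The proof adds two convexity inequalities. Condition (D) holds, for instance, if the stage cost is differentiable in the input and the input matrix is injective. The same argument gives the finite-window theorem of [2].
3. We give a counterexample without (D), with $N=2$ and a window of length three.

The idea of lengthening windows one step at a time comes from [1], [2]. The shift argument in Theorem 1 is standard [5], and its cost bound appears in [1], [4]. Our comparison of a convex function with a smooth upper bound adapts an idea of Benveniste and Scheinkman [6]. The only external results needed for Theorems 1–3 are two textbook facts: partial minimization preserves convexity, and a convex function is continuous on any open set where it is finite [7, Theorems 5.7 and 10.1].

Section II fixes the notation. Section III describes the controller and contains the main proofs. Section IV gives counterexamples, Section V explains how to check (D), and Section VI concludes.

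## II. PROBLEM DEFINITION

A trajectory is *feasible* if, at all times,

$$x_{t+1}=f(x_t,u_t),\qquad x_t\in\mathcal X\subseteq\mathbb R^n,\qquad u_t\in\mathcal U\subseteq\mathbb R^m. \tag{1}$$

Iteration $j$ produces a trajectory $(x_t^j,u_t^j)_{t\ge0}$ with $x_0^j=x_S$. The task is

$$\min\ \sum_{k=0}^\infty h(x_k,u_k)\quad\text{subject to (1) and }x_0=x_S. \tag{2}$$

The functions $f$ and $h\ge0$ are continuous. The target $x_F$ is a feasible equilibrium, with $f(x_F,0)=x_F$ and $h(x_F,0)=0$. We understand positive definiteness of $h$ to include

$$\eta(\rho):=\inf\{h(x,u):x\in\mathcal X,\ u\in\mathcal U,\ \|x-x_F\|\ge\rho\}>0\quad\text{for all }\rho>0. \tag{3}$$

Hence every feasible trajectory of finite cost converges to $x_F$.

**Remark 1.** If $h$ vanishes only at $(x_F,0)$, then (3) is automatic when $h$ is convex or $\mathcal X\times\mathcal U$ is compact. It therefore adds no restriction in the convex setting of Theorem 3.

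### A. Sampled Safe Set

An iteration is *successful* if it is feasible and converges to $x_F$. The *sampled safe set* $\mathcal{SS}^j$ consists of all states of the successful iterations $i\le j$. We also use the sets

$$\operatorname{Pre}(y)=\{x:\ y\in f(x,\mathcal U)\},\qquad \operatorname{Succ}(x)=f(x,\mathcal U).$$

### B. Iteration Cost

Let $J_t^j=\sum_{k\ge t}h(x_k^j,u_k^j)$, so that $J_0^j$ is the *iteration cost*. On $\mathcal{SS}^j$ define

$$Q^j(x)=\min\{J_s^i:\ i\le j\text{ successful},\ x_s^i=x\}. \tag{4}$$

A *$T$-step path* from $x$ to $y$ is a solution of the dynamics with $x_0=x$, $x_T=y$, inputs in $\mathcal U$, and intermediate states $x_1,\dots,x_{T-1}$ in $\mathcal X$. Its endpoints need not lie in $\mathcal X$. The *fixed-endpoint cost* is

$$C_T(x,y)=\inf\Big\{\sum_{k=0}^{T-1}h(x_k,u_k):\ T\text{-step paths from }x\text{ to }y\Big\}, \tag{5}$$

with $\inf\emptyset=+\infty$.

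## III. LMPC CONTROL DESIGN

### A. LMPC Formulation

At state $x$ of iteration $j\ge1$, the controller of [1] solves

$$
\begin{aligned}
V^j(x)=\min_{u_0,\dots,u_{N-1}}\ &\sum_{k=0}^{N-1}h(x_k,u_k)+Q^{j-1}(x_N)\\
\text{s.t. }\ &x_0=x,\quad\text{(1) for }0\le k<N,\quad x_N\in\mathcal{SS}^{j-1},
\end{aligned} \tag{6}
$$

and applies the first optimal input. We set $V^j(x)=+\infty$ if (6) is infeasible. As in [1], the minima in (4) and (6) are assumed to be attained wherever the controller uses them.

**Assumption 1.** Iteration $0$ is feasible and has finite cost.

Finiteness is implicit in [1], since otherwise $Q^0\equiv+\infty$.

Call a feasible infinite trajectory a *plan* for iteration $j$ if, from time $N$ on, it is a tail of a successful iteration $i<j$. By (4), $V^j(x)$ is the least cost of a plan starting at $x$, and the controller takes the first step of a cheapest plan. Deleting the first step of a plan leaves a plan.

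### B. Recursive feasibility and stability

**Theorem 1.** *Let Assumption 1 hold and let $j\ge1$. Then $V^j(x_S)<\infty$. Along every closed-loop trajectory with $V^j(x_0)<\infty$, Problem (6) remains feasible, $x_t\to x_F$, and*

$$\sum_{k\ge t}h(x_k,u_k)\le V^j(x_t)\quad\text{for all }t\ge0. \tag{7}$$

*If also $V^j(x)\to0$ as $x\to x_F$ within $\{V^j<\infty\}$, then $x_F$ is asymptotically stable relative to that set.*

**Proof:** By induction on $j$, suppose the earlier iterations are feasible and have finite cost. Iteration $j-1$ is itself a plan, so

$$V^j(x_S)\le J_0^{j-1}<\infty. \tag{8}$$

Deleting the first step of the plan chosen at $x_t$ gives

$$h(x_t,u_t)+V^j(x_{t+1})\le V^j(x_t).$$

Thus feasibility persists, and summation gives (7). The cost is finite, so $x_t\to x_F$. Taking $x_0=x_S$ completes the induction.

Finally, if $V^j(x_0)<\eta(\rho)$, then (3) and (7) give $\|x_t-x_F\|<\rho$ for all $t$. This proves stability under the last hypothesis. ∎

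**Remark 2.** The proof in [1] takes continuity of $V^j$ for granted. Section IV-B shows that stability can fail without it. Theorems 2 and 3 do not use stability.

### C. Convergence properties

**Theorem 2.** *Under Assumption 1, $J_0^j\le J_0^{j-1}$ for all $j\ge1$. Moreover, for all $t\ge0$,*

$$J_t^j-J_{t+N}^{j-1}\le C_N\big(x_t^j,x_{t+N}^{j-1}\big). \tag{9}$$

**Proof:** The first claim follows from (7) and (8). Any $N$-step path from $x_t^j$ to $x_{t+N}^{j-1}$, continued along iteration $j-1$, is a plan. By (7), that plan costs at least $J_t^j$. Taking the infimum over paths gives (9). ∎

**Assumption 2.** Problem (2) is strictly convex. That is, $f$ is affine, $\mathcal X$, $\mathcal U$ and $h$ are convex, and the objective is strictly convex on the feasible trajectories of finite cost.

A *steady state* is a feasible trajectory $(x_t^\infty,u_t^\infty)_{t\ge0}$ such that $(x_t^j,u_t^j)\to(x_t^\infty,u_t^\infty)$ as $j\to\infty$, for each fixed $t$. Feasibility of the limit is automatic when $\mathcal X$ and $\mathcal U$ are closed.

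The *window* $[t,s]$ is the part of the steady state leading from $x_t^\infty$ to $x_s^\infty$. Its cost is

$$H_{t,s}=\sum_{k=t}^{s-1}h(x_k^\infty,u_k^\infty).$$

The window is *optimal* if $H_{t,s}=C_{s-t}(x_t^\infty,x_s^\infty)$. The corresponding problem in [1] also carries a terminal cost. We omit it because it is constant once the endpoint is fixed.

**Theorem 3.** *Let Assumptions 1 and 2 hold and let $N>1$. Suppose the iterations converge to a steady state such that*

$$x_k^\infty\in\operatorname{Int}\operatorname{Pre}(x_{k+1}^\infty),\qquad x_{k+1}^\infty\in\operatorname{Int}\operatorname{Succ}(x_k^\infty)\qquad\text{for all }k\ge0. \tag{10}$$

*Then, for every $t\ge0$, the window $[t,t+T]$ is the unique cheapest $T$-step path between its endpoints:*

*(i) for $1\le T\le N$;*

*(ii) for every $T\ge1$, provided that*

$$y\mapsto C_{N-1}(x_k^\infty,y)\ \text{ is differentiable at }x_{k+N-1}^\infty\text{ for every }k\ge1. \tag{D}$$

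**Proof:** The steady state has finite cost, because its partial sums are limits of sums bounded by $J_0^0$. A window problem is thus Problem (2) with the trajectory frozen outside the window, and by strict convexity it has at most one optimizer. It remains to prove optimality. Each $C_T$ is convex, being a partial infimum of a convex function.

*(i)* By (10), either endpoint of the window $[t,t+N]$ can be moved slightly, in any direction, by changing one input. Taking midpoints of these two kinds of moves shows that $C_N$ is finite near $(x_t^\infty,x_{t+N}^\infty)$. Hence it is continuous there.

The left side of (9) equals

$$\big(J_0^j-J_0^{j-1}\big)+\sum_{k<t+N}h(x_k^{j-1},u_k^{j-1})-\sum_{k<t}h(x_k^j,u_k^j).$$

The nonnegative, nonincreasing sequence $J_0^j$ converges, so this expression tends to $H_{t,t+N}$. Therefore (9) gives

$$H_{t,t+N}\le C_N(x_t^\infty,x_{t+N}^\infty),$$

and the window is optimal. So is every part of it, since a cheaper part could be spliced in.

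*(ii)* Suppose $[t,s]$ is optimal and $s-t\ge N$. We show that $[t,s+1]$ is optimal, which proves (ii) by induction from (i). Put $r=s-N+1>t$, and measure the effect of displacing $x_s^\infty$ by $d$:

$$
\begin{aligned}
a(d)&=C_{s-t}(x_t^\infty,\,x_s^\infty+d)-H_{t,s},\\
b(d)&=C_{N-1}(x_r^\infty,\,x_s^\infty+d)-H_{r,s},\\
g(d)&=C_1(x_s^\infty+d,\,x_{s+1}^\infty)-H_{s,s+1}.
\end{aligned}
$$

These functions are convex and vanish at $0$. We have $a\le b$, because a path may follow the steady state until time $r$. We also have $b(d)+g(d)\ge0$ whenever $x_s^\infty+d\in\mathcal X$, because the window $[r,s+1]$ has length $N$.

Take any path competing with $[t,s+1]$, and let $x_s^\infty+d\in\mathcal X$ be its state at time $s$. Its cost is at least $H_{t,s+1}+a(d)+g(d)$. For $0<\varepsilon<1$ we have $x_s^\infty+\varepsilon d\in\mathcal X$, and convexity gives

$$
\begin{aligned}
\varepsilon\,g(d)&\ \ge\ g(\varepsilon d)\ \ge\ -b(\varepsilon d),\\
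\varepsilon\,a(d)&\ \ge\ -a(-\varepsilon d)\ \ge\ -b(-\varepsilon d).
\end{aligned}
$$

The second line uses $0=(1+\varepsilon)a(0)\le\varepsilon a(d)+a(-\varepsilon d)$. Adding the two lines,

$$a(d)+g(d)\ \ge\ -\frac{b(\varepsilon d)+b(-\varepsilon d)}{\varepsilon}.$$

By (D), the right side tends to $0$ as $\varepsilon\downarrow0$. The competing path therefore costs at least $H_{t,s+1}$. ∎

**Remark 3.** Theorem 3 of [1] claims (ii) without (D). Its proof averages perturbations that each cost more than the steady state, and infers that the average also costs more. Convexity bounds the cost of an average only from above. The obstruction is the familiar one that stalls coordinate descent at a kink of a convex function [8].

## IV. EXAMPLES

### A. A suboptimal steady state

Let $N=2$, $\mathcal X=\mathcal U=\mathbb R$, $x_S=1$, $x_F=0$, and

$$f(x,u)=\tfrac12x+u,\qquad h(x,u)=x^2+|xu|+30u^2.$$

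The cost is strictly convex, since $h=\tfrac12(|x|+|u|)^2+\tfrac12x^2+\tfrac{59}{2}u^2$. Every Pre and Succ set equals $\mathbb R$, so (10) holds. Let iteration $0$ use zero inputs. Then $x_t^0=2^{-t}$ and $Q^0(x)=\tfrac43x^2$ on the safe set.

At a stored state $x$, zero inputs give the value $\tfrac43x^2$ in (6). Any other feasible pair $(u_0,u_1)$ costs more:

- If the terminal state is $x/4$, the excess cost is at least $x|u_0|+xu_0+30(u_0^2+u_1^2)>0$.
- Any other stored terminal state differs from $x/4$ by at least $x/8$. Then $|u_0/2+u_1|\ge x/8$, and the Cauchy–Schwarz inequality gives $u_0^2+u_1^2\ge x^2/80$. The cost is at least $\tfrac{11}{8}x^2>\tfrac43x^2$.

Hence every iteration repeats iteration $0$, and all hypotheses of [1, Theorem 3] hold.

However, the inputs $(-\varepsilon,0,\varepsilon/4)$ produce the states $1,\ \tfrac12-\varepsilon,\ \tfrac14-\tfrac\varepsilon2,\ \tfrac18$. This path has the same endpoints as the window $[0,3]$, and its excess cost is

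$$\varepsilon-\varepsilon-\frac\varepsilon4+\frac\varepsilon{16}+O(\varepsilon^2)=-\frac{3\varepsilon}{16}+O(\varepsilon^2).$$

For small $\varepsilon>0$ this is negative, so the window is not optimal.

**Remark 4.** Smoothness of $h$ alone does not repair the statement. Add a second input $w$ that does not enter the dynamics, impose $w\ge|u|$ and $x\ge0$, and take $h=x^2+xw+15u^2+15w^2$. The best choice is always $w=|u|$, which reproduces the example with a positive definite quadratic cost and polyhedral constraints.

### B. An unstable target

Let $\mathcal X=\mathcal U=[0,1]$, $f(x,u)=4x(1-x)+u$, $h=x^2+u^2$, $x_S=1$ and $x_F=0$. Zero inputs give the successful iteration $1,0,0,\dots$. Every state can be sent to $1$ in one step, so (6) is feasible throughout $\mathcal X$.

But $f(x,u)\ge2x$ on $(0,\tfrac12]$, so no controller makes $0$ stable. The last hypothesis of Theorem 1 therefore cannot be dropped.

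## V. PRACTICAL CONSIDERATIONS

### A. Checking the differentiability condition

Assume the hypotheses of Theorem 3(i). Suppose that, for all small $d$, the window $[k,k+N-1]$ can be deformed into a path from $x_k^\infty$ to $x_{k+N-1}^\infty+d$ at an extra cost $\psi(d)$, where $\psi(0)=0$ and $\psi$ is differentiable at $0$. The convex function

$$\phi(d)=C_{N-1}(x_k^\infty,x_{k+N-1}^\infty+d)-H_{k,k+N-1}$$

vanishes at $0$ by part (i). Hence

$$-\psi(-d)\le-\phi(-d)\le\phi(d)\le\psi(d).$$

Both outer terms equal $\nabla\psi(0)^\top d+o(\|d\|)$, so (D) holds at $k$. This is the sandwich argument of [6]. It applies in two common cases.

*1) Costs differentiable in the input.* Write $f(x,u)=Ax+Bu+c$. Suppose $h$ is differentiable in $u$ along the steady state, and either $B$ is injective or every $u_k^\infty$ is interior to $\mathcal U$. Condition (10) gives $Bu_k^\infty\in\operatorname{Int}(B\,\mathcal U)$, so $B$ has a right inverse $K$. If $B$ is injective, it is invertible, and again $u_k^\infty\in\operatorname{Int}\mathcal U$. The deformation adds $Kd$ to the last input. State constraints may be active.

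*2) LICQ.* Suppose $h$ is quadratic and the constraints are polyhedral. Suppose also that the equality constraints and active inequality constraints of the $(N-1)$-step window problem are linearly independent. Then some correction linear in $d$ shifts the endpoint by $d$ while preserving the other equalities and the active constraints. It is admissible for small $d$, and its cost is quadratic.

### B. Convergence in finitely many iterations

The proof of Theorem 3 uses the controller only through Theorem 2, and uses (10) only to pass to the limit in (9). If the iterations are eventually constant, (10) is unnecessary, and so is surjectivity of $B$.

With case 2 above, this gives Theorem 1 of [2], which asserts optimality of all windows for linear-quadratic problems under LICQ and finite convergence. The controller there uses a convexified safe set. It satisfies (7) and (8) along the iterations by [2, Proposition 2], and its terminal cost is at most $Q^{j-1}$, so the proof of Theorem 2 applies to it.

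## VI. CONCLUSIONS

For a strictly convex problem whose LMPC iterations converge to a steady state satisfying (10), inequality (9) gives optimality on windows of length at most $N$. Under (D), two convexity inequalities extend this to windows of every length. Without (D), the extension claimed in [1] can fail at length $N+1$, as the example with $N=2$ shows.
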